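\documentclass[10pt]{amsart}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}

\title[A short proof for Studentized nonlinear statistics]{A short proof of the
Berry-Esseen bound for Studentized nonlinear statistics, with an application to
U-statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of the Berry-Esseen bound of Leung, Shao and Zhang for
Studentized nonlinear statistics. A random weight in Stein's identity and a
deterministic inequality on pairs of summands take the place of the exponential
randomized concentration inequality. For thresholds $x\ge0$ we obtain their bound
with two groups of terms deleted. For $x<0$ the bound has to be reflected, and we
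show that it is false as originally printed. Their two further theorems follow on
the whole real line, the one on Studentized U-statistics in a sharper form.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

This article simplifies the derivation, by Stein's method, of uniform
Berry-Esseen (B-E) bounds for statistics with a random denominator. The data
$X_1,\dots,X_n$ are independent, and $\xi_i$ is a function of $X_i$ alone, with
\begin{equation}\label{eq:assume}
\bE[\xi_i]=0\quad(1\le i\le n),\qquad \sum_{i=1}^n\bE[\xi_i^2]=1 .
\end{equation}
Given functions $D_1$ and $D_2\ge-1$ of the data, we study the
\emph{Studentized nonlinear statistic}
\begin{equation}\label{eq:T}
T_{SN}\equiv\frac{W_n+D_1}{(1+D_2)^{1/2}},\qquad W_n\equiv\sum_{i=1}^n\xi_i .
\end{equation}
A ratio $a/0$ is read as $-\infty$, $0$ or $+\infty$ according as $a<0$, $a=0$ or
$a>0$.

\citet{SZZ} proposed a general B-E bound for \eqref{eq:T}, resting on the
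exponential randomized concentration inequality of \citet{Shao}. \citet{LSZ},
henceforth LSZ, found gaps in that argument and rebuilt it with censored
variables; theirs is the closest work to ours. They linearize the square root,
prove a new randomized concentration inequality, and apply it twice: once to the
linearization error, and once inside a $K$-function expansion involving
independent copies of the data. We know of no shorter proof of their theorem.
Linearization and randomized concentration also underlie the recent work of
\citet{CLZ} on dependent data.

We make two contributions. The first is a direct proof of the main theorem of LSZ
(their Theorem~2.1), together with a necessary correction to its statement for
negative thresholds. The proof needs no randomized concentration inequality,
$K$-function or independent copies, and it leaves the square root in place until
the last step. Summation by parts in Stein's identity produces the sum of squares
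$V$ of the summands, where one would like the constant $1$. Multiplying the test
function by $e^{1-V}$ replaces $V$ by $Ve^{1-V}$, which is within $(V-1)^2$ of
$1$. What remains comes from the jump in the derivative of Stein's solution, and
a deterministic inequality lets us bound it by the same identity with a second
test function. The second contribution is a proof of the bound of LSZ for
Studentized U-statistics that is free of enumerative calculations and needs only
a square-integrable kernel.

Several ingredients are borrowed. Censoring and the form of the error terms are
from LSZ, and Appendix~\ref{app:tech} condenses routine estimates of the kind
found there. The leave-one-out step follows \citet{CS}. Our second test function
is a mixture of the ramps in Stein's concentration argument \citep{HC}, with the
summands themselves as widths. An inequality over pairs of summands also figures
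in the work of \citet{Janisch} on dependency graphs. Weighting by a reciprocal
random variance is familiar from Malliavin calculus
\citep[Proposition~2.1.1]{Nualart}.

{\bf\emph{Notation}}. We write $\Phi$ and $\phi$ for the standard normal
distribution function and density, $I(\cdot)$ for an indicator, $\|\cdot\|_p$ for
the $L^p$ norm, and $|v|$ for the Euclidean length of a vector. The letter $C$
stands for an absolute constant that may change between occurrences, and $O(a)$
for a quantity of modulus at most $Ca$. A bar denotes censoring at $\pm1/2$, that
is, $\bar a\equiv\max\{-1/2,\min(a,1/2)\}$. Thus $|\bar a|\le|a|$ and
$|\bar a-\bar b|\le|a-b|$.

\section{General bounds for Studentized nonlinear statistics}\label{sec:general}

Let $\zeta_i\equiv\max\{-1,\min(\xi_i,1)\}$ be the censored summands, called
$\xi_{b,i}$ in LSZ, and put
\[
W_b\equiv\sum_{i=1}^n\zeta_i,\qquad W_b^{(i)}\equiv W_b-\zeta_i,\qquad
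V\equiv\sum_{i=1}^n\zeta_i^2,\qquad Y\equiv V-1,
\]
\[
\beta\equiv\sum_{i=1}^n\bE[\xi_i^2I(|\xi_i|>1)]
+\sum_{i=1}^n\bE[|\xi_i|^3I(|\xi_i|\le1)] .
\]
The latter is their $\beta_2+\beta_3$, and $\beta\le1$ by \eqref{eq:assume}. The
function
\[
f_x(w)\equiv\sqrt{2\pi}\,e^{w^2/2}\,\Phi\big(\min(w,x)\big)\,\Phi\big(-\max(w,x)\big)
\]
solves the equation of \citet{Stein},
\begin{equation}\label{eq:stein}
f_x'(w)-wf_x(w)=I(w\le x)-\Phi(x),
\end{equation}
which we also use to define $f_x'(x)$. For $j=1,2$ and $1\le i\le n$, let
$D_j^{(i)}$ be an arbitrary function of $(X_k)_{k\ne i}$, and set
\[
L\equiv\sum_{j=1}^2\sum_{i=1}^n
\Big\|\zeta_i\big(1+e^{W_b^{(i)}/2}\big)\big(\bar D_j-\bar D_j^{(i)}\big)\Big\|_1,
\]
\[
B_+\equiv\beta+\|\bar D_1\|_2+\bE\big[(1+e^{W_b})\bar D_2^2\big]
+\sup_{x\ge0}\big|x\,\bE[\bar D_2f_x(W_b)]\big|+L .
\]
Let $B_-$ be the same expression with $-W_b$ and $-W_b^{(i)}$ in place of $W_b$
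and $W_b^{(i)}$.

\begin{theorem}[General B-E bound]\label{thm:main}
Under \eqref{eq:assume},
\[
\sup_{x\ge0}|P(T_{SN}\le x)-\Phi(x)|\le CB_+
\quad\text{and}\quad
\sup_{x<0}|P(T_{SN}\le x)-\Phi(x)|\le CB_- .
\]
\end{theorem}

The proof is in Appendix~\ref{app:main}. The bound in Theorem~2.1 of LSZ is
\begin{equation}\label{eq:LSZ}
\sum_{j=1}^2P(|D_j|>1/2)+C(B_++L'),
\end{equation}
where
\[
L'\equiv\sum_{j=1}^2\sum_{i=1}^n\bE[\zeta_i^2]\,
\Big\|\big(1+e^{W_b^{(i)}}\big)\big(\bar D_j-\bar D_j^{(i)}\big)\Big\|_1 .
\]
So for $x\ge0$, Theorem~\ref{thm:main} gives their inequality without $L'$ and
without the two probabilities. LSZ state \eqref{eq:LSZ} for all real $x$, and
reduce to $x\ge0$ by passing to $-T_{SN}$. That reduction, however, turns $B_+$
into $B_-$. The next result, proved in Appendix~\ref{app:counter}, shows that the
printed bound cannot be recovered for $x<0$ by any other argument.

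\begin{proposition}[The unreflected bound fails for negative thresholds]\label{prop:counter}
There is no absolute constant $C$ for which \eqref{eq:LSZ} always bounds
$\sup_{x<0}|P(T_{SN}\le x)-\Phi(x)|$, even when $D_1=0$ and $D_2\to0$ uniformly
as $n\to\infty$.
\end{proposition}

The correction is harmless in applications where $B_+$ and $B_-$ admit the same
estimate. This is the case when $1+D_2$ behaves like $V$, as in the following
theorem, whose proof is in Appendix~\ref{app:main2}.

\begin{theorem}[B-E bound for a denominator close to the sum of squares]\label{thm:main2}
Assume \eqref{eq:assume}, and let $A,A_1,\dots,A_n$ be nonnegative random
variables such that
\begin{equation}\label{eq:A}
|\bar D_2-\bar Y|\le A,\qquad
|\bar D_2-\bar D_2^{(i)}|\le\zeta_i^2+A_i\quad(1\le i\le n).
\end{equation}
Then
\begin{multline*}
\sup_{x\in\bR}|P(T_{SN}\le x)-\Phi(x)|\\
\le C\Big\{\beta+\|D_1\|_2+\|A\|_2
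+\sum_{i=1}^n\|\xi_i\|_2\big(\|D_1-D_1^{(i)}\|_2+\|A_i\|_2\big)\Big\}.
\end{multline*}
\end{theorem}

This contains Theorem~2.3 of LSZ exactly as they state it. There
$D_2=\max(-1,Y-\bE[Y]+\Pi_2)$ for some statistic $\Pi_2$, and $\Pi_2^{(i)}$ is any
function of $(X_k)_{k\neq i}$. Take $D_2^{(i)}=Y-\zeta_i^2-\bE[Y]+\Pi_2^{(i)}$.
Since $|\bE[Y]|\le\beta$, condition \eqref{eq:A} holds with $A=\beta+|\Pi_2|$ and
$A_i=|\Pi_2-\Pi_2^{(i)}|$, and their bound follows from
$\beta\le\sum_i\bE[|\xi_i|^3]$.

\section{Berry-Esseen bound for Studentized U-statistics}\label{sec:U}

Now let the data be identically distributed, let $2m<n$, and let $h$ be a
symmetric kernel of degree $m\geq 1$ with $\bE[h(X_1,\dots,X_m)]=0$. Put
$g(x)\equiv\bE[h(x,X_2,\dots,X_m)]$. Moments of $g$ and $h$ refer to $g(X_1)$ and
$h(X_1,\dots,X_m)$. We assume non-degeneracy and scale $h$ so that $\|g\|_2=1$.

The U-statistic $U_n$ is the average of $h(X_{i_1},\dots,X_{i_m})$ over all
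$m$-subsets of $\{1,\dots,n\}$. Let $q_i$ be the average over the subsets that
contain $i$. The jackknife variance estimator of \citet{Arvesen} and its
uncentered variant are
\[
s_n^2\equiv\frac{n-1}{(n-m)^2}\sum_{i=1}^n(q_i-U_n)^2,\qquad
s_n^{*2}\equiv\frac{n-1}{(n-m)^2}\sum_{i=1}^nq_i^2 ,
\]
and the Studentized statistics are $T_n\equiv\sqrt n\,U_n/(ms_n)$ and
$T_n^*\equiv\sqrt n\,U_n/(ms_n^*)$.

\begin{theorem}[B-E bound for Studentized U-statistics]\label{thm:U}
If $\bE[|g|^3]$ and $\|h\|_2$ are finite, then for both $T=T_n$ and $T=T_n^*$,
\[
\sup_{x\in\bR}|P(T\le x)-\Phi(x)|\le C\,\frac{\bE[|g|^3]+m\|h\|_2}{\sqrt n}.
\]
\end{theorem}

Theorem~3.1 of LSZ has $\bE[h^2]+\|g\|_3\|h\|_3$ in place of $\|h\|_2$. It follows
from Theorem~\ref{thm:U}, because $\|h\|_2\ge\|g\|_2=1$. For $m=2$,
Theorem~\ref{thm:U} confirms the bound of \citet[Remark~4.1]{SZZ}, which LSZ
called into question. In that degree still weaker moment conditions are known:
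\citet{BJZ} announced the rate $n^{-1/2}$ under a moment of order $5/3+\epsilon$
for the degenerate part of the kernel, and \citet{JLWZ} reach order $5/3$. Our aim
is a brief argument that covers every degree. It treats the Studentizer as the
length of a vector, so that the triangle inequality can be used instead of
expanding squares.

\begin{proof}[Proof of Theorem~\ref{thm:U}]
Put $\xi_i=g(X_i)/\sqrt n$ and $\kappa=m\|h\|_2/\sqrt n$, so that
$\beta\le\bE[|g|^3]/\sqrt n$. Let $\bE_k$ integrate out $X_k$, and let
$\partial_kZ\equiv Z-\bE_kZ$. The operator $\partial_k$ is a contraction in $L^2$
that annihilates terms free of $X_k$. The Efron-Stein inequality
\citep{ES,Steele} states that $\operatorname{var}(Z)\le\sum_k\|\partial_kZ\|_2^2$
for any square-integrable function $Z$ of independent variables.

The variable $X_k$ occurs in a fraction $m/n$ of the terms of $U_n$ and, for
$k\ne i$, in a fraction $(m-1)/(n-1)\le m/n$ of the terms of $q_i$. Hence
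\begin{equation}\label{eq:U1}
\|\partial_kU_n\|_2\le\kappa/\sqrt n,\qquad
\|\partial_kq_i\|_2\le\kappa/\sqrt n\quad(k\ne i).
\end{equation}
Since $\bE[U_n]=0$ and $\bE[q_i\mid X_i]=g(X_i)$, the Efron-Stein inequality, used
conditionally on $X_i$ in the second case, gives
\begin{equation}\label{eq:U2}
\|U_n\|_2\le\kappa,\qquad\|q_i-g(X_i)\|_2\le\kappa .
\end{equation}

For the numerator, take $D_1=\sqrt n\,U_n/m-W_n$ and $D_1^{(k)}=\bE_kD_1$. From
$\partial_kU_n=(m/n)\partial_kq_k$ we get
$\partial_kD_1=n^{-1/2}\partial_k\{q_k-g(X_k)\}$. By \eqref{eq:U2} and
Efron-Stein,
\begin{equation}\label{eq:U3}
\|D_1-D_1^{(k)}\|_2\le\kappa/\sqrt n,\qquad\|D_1\|_2\le\kappa .
\end{equation}

For the denominator, let $\varepsilon=1$ for $T_n$ and $\varepsilon=0$ for
$T_n^*$. Let $c=\sqrt{n(n-1)}/(n-m)$, so that $1\le c\le1+2m/n\le2$. Then
$T=(W_n+D_1)/|\xi+r|$, where $\xi=(\xi_i)_{i\le n}$ and
\[
r_i\equiv n^{-1/2}\big\{(c-1)g(X_i)+c\,(q_i-g(X_i))-c\,\varepsilon U_n\big\}.
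\]
By \eqref{eq:U1}, \eqref{eq:U2} and $m/n\le\kappa$, we have
$\|r_i\|_2\le6\kappa/\sqrt n$, and $\|\partial_kr_i\|_2\le4\kappa/n$ for $k\ne i$.
Let $r^{(k)}$ have $k$th coordinate $0$ and $i$th coordinate $\bE_kr_i$ for
$i\ne k$. Then
\begin{equation}\label{eq:U4}
\bE[|r|^2]\le36\kappa^2,\qquad\bE[|r-r^{(k)}|^2]\le52\kappa^2/n .
\end{equation}
The vectors $\xi$ and $\zeta=(\zeta_i)_{i\le n}$ differ with probability at most
$\beta$, so it is enough to treat \eqref{eq:T} with
\[
D_2=|\zeta+r|^2-1,\qquad D_2^{(k)}=|\zeta+r^{(k)}|^2-\zeta_k^2-1 .
\]
Note that $D_2^{(k)}$ does not involve $X_k$. The map
$v\mapsto\overline{|v|^2-1}$ is $3$-Lipschitz, since as a function of $|v|$ it has
slope at most $\sqrt6$. Therefore \eqref{eq:A} holds with $A=3|r|$ and
$A_k=3|r-r^{(k)}|$. By \eqref{eq:U3}, \eqref{eq:U4} and $\|\xi_k\|_2=n^{-1/2}$,
Theorem~\ref{thm:main2} yields the bound $C(\beta+\kappa)$.
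\end{proof}

\appendix

\section{Technical lemmas}\label{app:tech}

In the appendices we fix $x\ge0$ and abbreviate
\[
f\equiv f_x,\qquad u(w)\equiv wf(w),\qquad
\rho\equiv1+e^{W_b/2},\qquad\rho_i\equiv1+e^{W_b^{(i)}/2}.
\]
Since $|\zeta_i|\le1$, we have $\rho/2\le\rho_i\le2\rho$.

\begin{lemma}[Bounds for Stein's solution]\label{lem:f}
On $\bR$ we have $0<f\le2$, $xf\le1$, $|u|\le1$ and $|f'|\le2$. For every $w\ne x$
in the random half-line $J\equiv(-\infty,\,W_b+2+x/3]$,
\begin{equation}\label{eq:lip}
|f'(w)|+|u'(w)|+I(w\ge x-2)\le\frac{C\rho}{(1+x)^2}.
\end{equation}
In particular, $f$ and $u$ are Lipschitz on $J$ with constant $C\rho/(1+x)^2$.
\end{lemma}

\begin{proof}
Let $M(w)\equiv\Phi(w)/\phi(w)=\int_0^\infty e^{tw-t^2/2}\,dt$. This function and
its derivatives are positive and increasing, $M(0)<2$, and $wM(-w)\le1$ for
$w\ge0$. Now $f(w)$ equals $\Phi(-x)M(w)$ for $w\le x$ and $\Phi(x)M(-w)$ for
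$w\ge x$. Hence $f\le M(-x)$ everywhere, and $f(w)\le M(-|w|)$ outside $[0,x]$.
This gives the first three bounds, and \eqref{eq:stein} gives the fourth.

Away from $x$ we have $u'=f''$. Let $k\in\{1,2\}$. If $w>x$, then
$|f^{(k)}(w)|\le M^{(k)}(0)$. If $w<x$ and $y=\max(w,0)$, then
$\Phi(-x)\le e^{-x^2/2}$ gives
\[
|f^{(k)}(w)|\le e^{(y^2-x^2)/2}\int_0^\infty t^ke^{-(t-y)^2/2}\,dt
\le C(1+x)^2e^{(y^2-x^2)/2}.
\]
This proves \eqref{eq:lip} when $w\le x/2$, where the indicator vanishes unless
$x\le4$. When $w>x/2$, the left side of \eqref{eq:lip} is at most $C(1+x)^2$. But
then $w\in J$ forces $x/6<W_b+2$, so $(1+x)^4\le Ce^{x/12}\le C\rho$.
\end{proof}

\begin{lemma}[Moments of the censored variables]\label{lem:mom}
Each of $\sum_i|\bE[\zeta_i]|$, $\sum_i\bE[|\zeta_i|^3]$ and $|\bE[Y]|$ is at most
$\beta$. Moreover,
\[
\bE[Y^2]\le2\beta,\qquad\bE[\rho^4]\le C,\qquad
\sum_{i=1}^n\bE\big[(\rho+|W_b|)|\zeta_i|^3\big]\le C\beta .
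\]
\end{lemma}

\begin{proof}
On $\{|\xi_i|\le1\}$ we have $\zeta_i=\xi_i$. On the complement,
$|\xi_i-\zeta_i|$, $|\zeta_i|^3$ and $\xi_i^2-\zeta_i^2$ all lie in $[0,\xi_i^2]$.
This proves the first assertion, and then
$\bE[Y^2]\le\sum_i\bE[\zeta_i^4]+\beta^2\le2\beta$. From $e^{2t}\le1+2t+5t^2$ on
$[-1,1]$ and independence, $\bE[e^{2W_b}]\le e^{2\beta+5}$, which bounds
$\bE[\rho^4]$. Finally, $\rho+|W_b|\le2\rho_i+|W_b^{(i)}|+1$, and the right side
is independent of $\zeta_i$ with mean at most $C$.
\end{proof}

\begin{lemma}[Correlations with the sum of squares]\label{lem:cov}
If $Z$ is any of $u(W_b)$, $xf(W_b)$ and $(1+e^{W_b})Y$, then
$|\bE[YZ]|\le C\beta$.
\end{lemma}

\begin{proof}
Obtain $Z_i$ from $Z$ by replacing $\zeta_i$ with $0$. Then
$|Z-Z_i|\le|\zeta_i|K_i$ for $K_i\equiv C\rho_i^2(1+|Y-\zeta_i^2|)$, by
Lemma~\ref{lem:f} in the first two cases and directly in the third. The pair
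$(Z_i,K_i)$ is independent of $\zeta_i$. By Lemma~\ref{lem:mom} and
Cauchy-Schwarz, $\bE[K_i]$ and $\bE[|Z|]$ are at most $C$. Hence
\[
|\bE[YZ]|=\Big|\bE[Y]\bE[Z]+\sum_i\bE\big[(\zeta_i^2-\bE[\zeta_i^2])(Z-Z_i)\big]\Big|
\le C\beta+C\sum_i\bE[|\zeta_i|^3]\le C\beta.\qedhere
\]
\end{proof}

\section{A deterministic inequality on pairs of summands}\label{app:pair}

Define the nondecreasing random function
\[
F(w)\equiv\sum_{j=1}^n\zeta_j^2\int_x^wI(|t-x|\le2|\zeta_j|)\,dt .
\]
It satisfies
\begin{equation}\label{eq:F}
|F|\le2\sum_j|\zeta_j|^3\le2V,\qquad
0\le F'(w)\le V\,I(w\ge x-2)\ \text{ for almost all }w.
\end{equation}

\begin{lemma}[Pair inequality]\label{lem:pair}
For all values of $\zeta_1,\dots,\zeta_n$ and all $s\in\bR$,
\[
V\sum_{i=1}^n\zeta_i^2\,I(|s-x|\le|\zeta_i|)
\le2\sum_{i=1}^n\zeta_i\{F(s)-F(s-\zeta_i)\}.
\]
\end{lemma}

\begin{proof}
The right side equals $\sum_{i,j}\zeta_i^2\zeta_j^2(a_{ij}+a_{ji})$, where
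\[
a_{ij}\equiv\int_0^1I(|s-t\zeta_i-x|\le2|\zeta_j|)\,dt\ge0 .
\]
Suppose $|s-x|\le|\zeta_i|$. Then $a_{ij}=1$ if $|\zeta_i|\le|\zeta_j|$, and
$a_{ji}=1$ otherwise. Thus $a_{ij}+a_{ji}\ge I(|s-x|\le|\zeta_i|)$ for all $i$ and
$j$, and summing proves the claim.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Put $d\equiv|\bar D_1|+|\bar D_2|$ and
$d_i\equiv\sum_{j=1}^2|\bar D_j-\bar D_j^{(i)}|$, so that
$L=\sum_i\bE[|\zeta_i|\rho_id_i]$. Let
\[
\Delta\equiv\bar D_1-x\big\{(1+\bar D_2)^{1/2}-1\big\},\qquad S\equiv W_b+\Delta,
\]
and form $\Delta^{(i)}$ in the same way from $\bar D_1^{(i)}$ and
$\bar D_2^{(i)}$. The events $\{T_{SN}\le x\}$ and $\{S\le x\}$ agree unless some
$|\xi_i|>1$ or some $|D_j|>1/2$. In the latter case $d\ge1/2$, so
\begin{equation}\label{eq:reduce}
|P(T_{SN}\le x)-P(S\le x)|\le\beta+4\bE[d^2].
\end{equation}
We also have
\begin{equation}\label{eq:Delta}
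|\Delta|\le(1+x)d,\qquad|\Delta-\Delta^{(i)}|\le(1+x)d_i,\qquad
\max(|\Delta|,|\Delta^{(i)}|)\le\frac12+\frac x3 .
\end{equation}
By the last bound, $W_b$, $S$, $S-\zeta_i$ and $W_b^{(i)}+\Delta^{(i)}$ all lie in
the half-line $J$ of Lemma~\ref{lem:f}.

The weight is $Q\equiv e^{1-V}=e^{-Y}$. Since $Y\ge-1$ and $e^{\pm Y}\ge1\pm Y$,
\begin{equation}\label{eq:Q}
0<Q\le e,\qquad1-Y^2\le QV\le1 .
\end{equation}

\subsection{A weighted Stein identity}
Write $\Lambda G\equiv\sum_i\zeta_i\{G(S)-G(S-\zeta_i)\}$. We claim that
\begin{equation}\label{eq:identity}
\bE[Q\,\Lambda G]=\bE[QW_b\,G(S)]+O(\beta+L)\qquad\text{for }G=f\text{ and }G=F .
\end{equation}
Let $H\equiv QG$. By Lemma~\ref{lem:f}, \eqref{eq:F} and \eqref{eq:Q}, in both
cases $|H|\le C$, and $H$ is Lipschitz on $J$ with constant $C\rho/(1+x)^2$.
Obtain the function $H_i$ from $H$ by replacing $\zeta_i$ with $0$. This
multiplies $Q$ by $e^{\zeta_i^2}$ and changes $G$ by at most $2|\zeta_i|^3$, so
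$|H-H_i|\le C\zeta_i^2$ on $\bR$. The variable
$Z_i\equiv H_i(W_b^{(i)}+\Delta^{(i)})$ is bounded by $C$ and independent of
$X_i$. Since $S-\zeta_i=W_b^{(i)}+\Delta$, \eqref{eq:Delta} gives
\[
|H(S-\zeta_i)-Z_i|\le C(\zeta_i^2+\rho_id_i).
\]
Therefore, by Lemma~\ref{lem:mom},
\begin{align*}
\bE[QW_b\,G(S)]-\bE[Q\,\Lambda G]&=\sum_i\bE[\zeta_iH(S-\zeta_i)]\\
&=\sum_i\bE[\zeta_i]\,\bE[Z_i]+O(\beta+L)=O(\beta+L).
\end{align*}

\subsection{From differences to the derivative}
We have $\Lambda f=\sum_i\zeta_i^2\int_0^1f'(S-t\zeta_i)\,dt$, and
$f'(w)=u(w)+I(w\le x)-\Phi(x)$. The indicator is constant between $S-\zeta_i$ and
$S$ unless $|S-x|\le|\zeta_i|$. So Lemma~\ref{lem:f} gives
\begin{equation}\label{eq:diff}
|\Lambda f-Vf'(S)|\le C\rho\sum_i|\zeta_i|^3+N,\qquad
N\equiv\sum_i\zeta_i^2I(|S-x|\le|\zeta_i|).
\end{equation}
Lemma~\ref{lem:pair} says that $VN\le2\Lambda F$. Since $QN\le QV\le1$,
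\eqref{eq:Q} yields
\[
QN=(1-QV)QN+Q^2VN\le Y^2+2e\,Q\,\Lambda F .
\]
Take expectations and apply \eqref{eq:identity} with $G=F$. By \eqref{eq:F} and
Lemma~\ref{lem:mom},
\begin{equation}\label{eq:N}
\bE[QN]\le C\sum_j\bE[|W_b||\zeta_j|^3]+C(\beta+L)\le C(\beta+L).
\end{equation}
Using \eqref{eq:Q}, then \eqref{eq:diff} with \eqref{eq:N}, and then
\eqref{eq:identity} with $G=f$, we obtain
\begin{equation}\label{eq:key}
\begin{split}
\bE[f'(S)]&=\bE[QVf'(S)]+O(\beta)=\bE[Q\,\Lambda f]+O(\beta+L)\\
&=\bE[QW_b\,f(S)]+O(\beta+L).
\end{split}
\end{equation}

\subsection{Conclusion}
Since $QW_b-S=(Q-1)S-Q\Delta$, equations \eqref{eq:stein} and \eqref{eq:key} give
\[
P(S\le x)-\Phi(x)=\bE[(Q-1)u(S)]-\bE[Q\Delta f(S)]+O(\beta+L).
\]
Only Lipschitz functions of $S$ appear on the right. As $Y\ge-1$, we have both
$Q-1=O(|Y|)$ and $Q-1=-Y+O(Y^2)$. By Lemma~\ref{lem:f} and \eqref{eq:Delta},
\begin{align*}
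(Q-1)u(S)&=-Yu(W_b)+O(Y^2+|Y|\rho d),\\
Q\Delta f(S)&=\Delta f(W_b)+O(|Y|d+\rho d^2),\\
\Delta f(W_b)&=\big(\bar D_1-\tfrac x2\bar D_2\big)f(W_b)+O(d^2),
\end{align*}
where the last line uses $|(1+s)^{1/2}-1-s/2|\le s^2$ for $|s|\le1/2$. Each error
is $O(Y^2+\rho^2d^2)$, and $\bE[Yu(W_b)]=O(\beta)$ by Lemma~\ref{lem:cov}.
Together with \eqref{eq:reduce}, this gives
\[
P(T_{SN}\le x)-\Phi(x)
=\bE\big[\big(\tfrac x2\bar D_2-\bar D_1\big)f(W_b)\big]
+O\big(\beta+L+\bE[\rho^2d^2]\big).
\]
Finally, $|\bE[\bar D_1f(W_b)]|\le2\|\bar D_1\|_2$ and
\[
\bE[\rho^2d^2]\le\|\rho^2\|_2\|\bar D_1\|_2+4\bE[(1+e^{W_b})\bar D_2^2].
\]
As $\|\rho^2\|_2\le C$, the first assertion of the theorem follows.

Applying that assertion to $-\xi_i$, $-D_1$ and $-D_1^{(i)}$ gives
$|P(T_{SN}<z)-\Phi(z)|\le CB_-$ for all $z\le0$. Letting $z$ decrease to any given
negative threshold proves the second assertion.\qed

\section{Proof of Proposition~\ref{prop:counter}}\label{app:counter}

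Let $\xi_i=\pm n^{-1/2}$ with equal probabilities, so that $W_b=W_n$. Fix
$a\ge1$, put $t=n^{-1/4}$ with $n\ge16$, and take
\[
D_1=D_1^{(i)}=0,\qquad D_2=tI(W_b\le-a),\qquad D_2^{(i)}=tI(W_b^{(i)}\le-a).
\]
Then $\{T_{SN}\le-a\}=\{W_b\le-a\sqrt{1+t}\}$. The classical Berry-Esseen theorem
gives $\sup_z|P(W_b\le z)-\Phi(z)|\le Cn^{-1/2}=Ct^2$. Hence, as $n\to\infty$,
\begin{equation}\label{eq:lower}
\Phi(-a)-P(T_{SN}\le-a)=\{a/2+o(1)\}\,t\phi(a).
\end{equation}

In \eqref{eq:LSZ} the two probabilities vanish, $\beta=t^2$, and
$\bE[(1+e^{W_b})\bar D_2^2]\le2t^2$. Since $0\le xf_x\le1$ for $x\geq 0$, and
$\Phi(-a)\le\phi(a)$,
\[
\sup_{x\ge0}|x\,\bE[\bar D_2f_x(W_b)]|\le tP(W_b\le-a)\le\{1+o(1)\}\,t\phi(a).
\]
Next, $D_2\ne D_2^{(i)}$ only if $|W_b^{(i)}+a|\le n^{-1/2}$, and then
$W_b^{(i)}\le0$. This event comprises at most two atoms of $W_b^{(i)}$, each of
mass $\{2+o(1)\}\phi(a)/\sqrt n$ by the de Moivre-Laplace local limit theorem.
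Thus $L\le\{8+o(1)\}t\phi(a)$ and $L'=o(t)$.

Altogether, \eqref{eq:LSZ} is at most $\{9C+o(1)\}t\phi(a)$. For $a>18C$ and large
$n$, this is smaller than \eqref{eq:lower}.\qed

\section{Proof of Theorem~\ref{thm:main2}}\label{app:main2}

Changing the signs of all $\xi_i$, $D_1$ and $D_1^{(i)}$ affects neither
\eqref{eq:A} nor the claimed bound. By Theorem~\ref{thm:main}, it is therefore
enough to estimate $B_+$. From \eqref{eq:A}, $|\bar D_2-\bar Y|\le1$ and
$|\bar Y-Y|\le Y^2$, we get
\[
\bar D_2^2\le2Y^2+2A,\qquad|\bar D_2-Y|\le Y^2+A .
\]
Since $0\le xf\le1$, Lemmas~\ref{lem:mom} and~\ref{lem:cov} give, for every
$x\ge0$,
\[
\bE[(1+e^{W_b})\bar D_2^2]+|x\,\bE[\bar D_2f(W_b)]|\le C(\beta+\|A\|_2).
\]
By independence, $\|\zeta_i\rho_i\|_2\le C\|\xi_i\|_2$. So \eqref{eq:A} and
Cauchy-Schwarz give
\begin{align*}
L&\le\sum_i\bE\big[|\zeta_i|\rho_i\big(\zeta_i^2+|D_1-D_1^{(i)}|+A_i\big)\big]\\
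&\le C\beta+C\sum_i\|\xi_i\|_2\big(\|D_1-D_1^{(i)}\|_2+\|A_i\|_2\big).
\end{align*}
Together with $\|\bar D_1\|_2\le\|D_1\|_2$, these estimates cover every term of
$B_+$.\qed

\begin{thebibliography}{99}

\bibitem[Arvesen(1969)]{Arvesen}
Arvesen, J.~N. (1969). Jackknifing U-statistics.
\emph{Ann. Math. Statist.} 40, 2076--2100.

\bibitem[Bentkus et~al.(2009)]{BJZ}
Bentkus, V., Jing, B.-Y. and Zhou, W. (2009). On normal approximations to
U-statistics. \emph{Ann. Probab.} 37, 2174--2199.

\bibitem[Cai et~al.(2026)]{CLZ}
Cai, Z.-J., Lu, C. and Zhang, Z.-S. (2026). Sharp Berry-Esseen bounds for weakly
dependent sums under Bartlett studentization. arXiv:2612.05957.

\bibitem[Chen and Shao(2007)]{CS}
Chen, L.~H.~Y. and Shao, Q.-M. (2007). Normal approximation for nonlinear
statistics using a concentration inequality approach. \emph{Bernoulli} 13,
581--599.

\bibitem[Efron and Stein(1981)]{ES}
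Efron, B. and Stein, C. (1981). The jackknife estimate of variance.
\emph{Ann. Statist.} 9, 586--596.

\bibitem[Ho and Chen(1978)]{HC}
Ho, S.-T. and Chen, L.~H.~Y. (1978). An $L_p$ bound for the remainder in a
combinatorial central limit theorem. \emph{Ann. Probab.} 6, 231--249.

\bibitem[Janisch(2026)]{Janisch}
Janisch, M. (2026). A truncated-moment Berry-Esseen bound for dependency graphs.
arXiv:2611.36519.

\bibitem[Jing et~al.(2026)]{JLWZ}
Jing, B.-Y., Liu, Y., Wang, S. and Zhou, W. (2026). Optimal normal approximation
for symmetric statistics. arXiv:2610.02724.

\bibitem[Leung et~al.(2023)]{LSZ}
Leung, D., Shao, Q.-M. and Zhang, L. (2023). Another look at Stein's method for
Studentized nonlinear statistics with an application to U-statistics.
arXiv:2301.02098.

\bibitem[Nualart(2006)]{Nualart}
Nualart, D. (2006). \emph{The Malliavin Calculus and Related Topics}, 2nd ed.
Springer.

\bibitem[Shao(2010)]{Shao}
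Shao, Q.-M. (2010). Stein's method, self-normalized limit theory and
applications. \emph{Proc. International Congress of Mathematicians}, Vol.~IV,
2325--2350.

\bibitem[Shao et~al.(2016)]{SZZ}
Shao, Q.-M., Zhang, K. and Zhou, W.-X. (2016). Stein's method for nonlinear
statistics: a brief survey and recent progress.
\emph{J. Statist. Plann. Inference} 168, 68--89.

\bibitem[Steele(1986)]{Steele}
Steele, J.~M. (1986). An Efron-Stein inequality for nonsymmetric statistics.
\emph{Ann. Statist.} 14, 753--758.

\bibitem[Stein(1972)]{Stein}
Stein, C. (1972). A bound for the error in the normal approximation to the
distribution of a sum of dependent random variables.
\emph{Proc. Sixth Berkeley Symp. Math. Statist. Probab.} 2, 583--602.

\end{thebibliography}

\end{document}
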